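# ONE PIGEONHOLE STEP PROVES THE ESCAPE OF PERTURBED DOUBLE ORACLE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Double oracle (DO) solves a zero-sum game by repeatedly solving a restricted game and enlarging it with best responses. On a family of games with $k$ chance states, adversarial choices make it run for $2^{k-1}$ rounds. Anonymous (2026) proved that $4k$ rounds suffice, under any tie-breaking, when each restricted game is solved for an anchored quantal-response equilibrium at a capped temperature. That proof, like the proof of its generalization by Li & Huang (2026), is a charging argument with four kinds of rounds. We replace it with one application of the pigeonhole principle. Two rounds must agree on player 2's first bit and on the attack states that player 1's population leaves open. In the later of the two, *both* populations already contain a best response. The proof is self-contained, keeps the hypotheses of the original theorem, and lowers the bound from $4k$ to $3k+1$.

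## 1 INTRODUCTION

Double oracle (McMahan et al., 2003) and policy-space response oracles (Lanctot et al., 2017) approach a large zero-sum game through two small *populations* of pure strategies. In each round a *meta-solver* chooses a distribution on each population. An oracle then supplies each player with a best response to the other's distribution, and these responses join the populations. Oracle calls are costly, so one wants few rounds.

Zhang & Sandholm (2024) showed that an exact-Nash meta-solver can need $2^{k-1}$ rounds on a game $G_k$ with only $k$ chance states. The main theorem of Anonymous (2026, Theorem 4.3) removes this worst case by changing the meta-solver to an anchored quantal-response equilibrium (QRE). Within $4k$ rounds, neither player can gain $2/k$ by deviating, however the oracle breaks ties.

The original proof treats the players separately. It bounds the rounds in which player 2 lacks a best response by labeling them and showing that no label repeats. It bounds the corresponding rounds for player 1 through three further cases, one of which is charged to the preceding round.

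This paper shows that a repeated label serves both players at once. At the repetition, player 2's earlier response is optimal again. That same response also punishes every zero that player 1 has ever placed on an attack state, so player 1 must repeat a strategy unless the round is one of at most $k$ exceptions. With $2k$ labels and $k$ exceptions, $3k+1$ rounds suffice.

**Contributions.**

1. **A short proof of the escape theorem.** One pigeonhole step (Lemma 4.2) gives the theorem of Anonymous (2026) and its generalization by Li & Huang (2026), both with the bound $3k+1$ (Theorem 4.3). The whole proof is in Appendix A and invokes no result from either paper.

2. **Extensions by the same count.** The bound $3k+1$ also holds for arbitrary initial populations and for approximate oracles (Section 5).

## 2 RELATED WORK

**Lower bounds for double oracle.** The family $G_k$ is due to Zhang & Sandholm (2024, Theorem 3.5). Their exponential run selects both the restricted equilibria and the best responses adversarially. Li & Huang (2026, Propositions 3.5 and A.14) show that perturbed meta-solvers, including the anchored QRE at suitable temperatures, can be forced to take $\lfloor (k+1)/2\rfloor$ rounds. The linear order of Theorem 4.3 therefore cannot be improved. We make no such claim for its constant.

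**Earlier proofs of the escape.** The closest work is Anonymous (2026, Appendix A). We take from it the set of dirty states, the observation that full support forces best responses on attack states, the special role of the string $01^{k-1}$, and the label formed by the dirty set and player 2's first bit. The reduction to full support and small restricted gaps also appears there. Li & Huang (2026, Theorem 3.4 and Remark A.4) state the $4k$ bound for every target and every meta-solver with these two properties. Their proof, as outlined in their Section 3, has the same four cases. The new step here is to draw the conclusion for player 1 from the repetition for player 2. Remark A.1 lists what this removes.

**Other routes to few rounds.** Extensive-form double oracle (McAleer et al., 2021) measures progress by actions at information sets, as our count does, but solves a different restricted game. Dziwoki & Horčík (2026) perturb the oracle instead of the meta-solver. The logit QRE is due to McKelvey & Palfrey (1995), and its anchored form is used by Sokota et al. (2023).

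## 3 PRELIMINARIES

In a finite zero-sum game with pure-strategy sets $S_1,S_2$, player 1 maximizes and player 2 minimizes a payoff $u$, extended bilinearly to mixed strategies. The *gaps* of a mixed profile are

$$\mathrm{gap}_1(\mu,\nu)=\max_{x\in S_1}u(x,\nu)-u(\mu,\nu),\qquad \mathrm{gap}_2(\mu,\nu)=u(\mu,\nu)-\min_{y\in S_2}u(\mu,y). \tag{1}$$

**Double oracle.** Round $t=1,2,\dots$ starts with populations $\Pi_1^t\subseteq S_1$ and $\Pi_2^t\subseteq S_2$. The meta-solver returns distributions $\mu^t$ on $\Pi_1^t$ and $\nu^t$ on $\Pi_2^t$. The oracle returns pure full-game best responses $x^t$ to $\nu^t$ and $y^t$ to $\mu^t$, and the populations become

$$\Pi_1^{t+1}=\Pi_1^t\cup\{x^t\},\qquad \Pi_2^{t+1}=\Pi_2^t\cup\{y^t\}.$$

Given a *target* $h>0$, the run stops after the first round with $\max_i\mathrm{gap}_i(\mu^t,\nu^t)<h$. Our round counts include this last round.

The *restricted gaps* in round $t$ are the quantities (1) with $\Pi_i^t$ in place of $S_i$. A meta-solver is *interior* if it always gives every population member positive mass.

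**Anchored quantal-response equilibria.** Fix a temperature $\tau>0$ and full-support distributions $\rho_1,\rho_2$ on the two populations, called *anchors*. The anchored QRE is the saddle point, over distributions on the populations, of the strictly concave-convex function

$$u(\mu,\nu)-\tau\,\mathrm{KL}(\mu\|\rho_1)+\tau\,\mathrm{KL}(\nu\|\rho_2). \tag{2}$$

## 4 ESCAPING THE LOWER BOUND BY PIGEONHOLE

**Definition 4.1** (The family $G_k$; Zhang & Sandholm, 2024)**.** Let $k\ge2$. A pure strategy of either player is a string in $\{0,1\}^k$, giving one bit for each of $k$ equally likely states. The payoff is

$$u(x,y)=\frac1k\Big[(2x_1-1)(2y_1-1)+\sum_{j=2}^k\big(1-2(1-x_j)\,y_j\big)\Big]. \tag{3}$$

State 1 is matching pennies. States $2,\dots,k$ are *attack states*, which player 1 loses only by playing 0 against a 1.

For an attack state $j$, formula (3) shows that

$$\begin{aligned}
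&\text{changing } x_j \text{ from 0 to 1 raises } u(x,\nu) \text{ by } \tfrac2k\Pr\nolimits_{y\sim\nu}[y_j=1],\\
&\text{changing } y_j \text{ from 0 to 1 lowers } u(\mu,y) \text{ by } \tfrac2k\Pr\nolimits_{x\sim\mu}[x_j=0].
\end{aligned}\tag{4}$$

The next lemma uses nothing else about the payoffs.

**Lemma 4.2** (Repetition)**.** *Run DO on $G_k$ from $\Pi_1^1=\{1^k\}$, $\Pi_2^1=\{0^k\}$ with an interior meta-solver. If the run lasts at least $3k+1$ rounds, then in some round $s\le 3k+1$ the population $\Pi_1^s$ contains a full-game best response to $\nu^s$, and $\Pi_2^s$ contains one to $\mu^s$.*

**Theorem 4.3** (Escape in $3k+1$ rounds)**.** *Run DO on $G_k$ from $\Pi_1^1=\{1^k\}$, $\Pi_2^1=\{0^k\}$ with exact best responses and arbitrary tie-breaking.*

*(i) If the meta-solver is interior and its restricted gaps are always below the target $h$, then the run stops within $3k+1$ rounds.*

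*(ii) Let the meta-solver be the anchored QRE, with any full-support anchors $\rho^t$ and temperatures $\tau_t>0$ such that*

$$\tau_t\log(1/\rho^t_{\min})\le\frac1k,\qquad \rho^t_{\min}:=\min_{i}\min_{z\in\Pi_i^t}\rho_i^t(z). \tag{5}$$

*Then the run reaches $\max_i\mathrm{gap}_i(\mu^t,\nu^t)<2/k$ within $3k+1$ rounds.* (Proofs in Appendix A.)

Since $3k+1<4k$, part (ii) implies Theorem 4.3 of Anonymous (2026), and part (i) implies Theorem 3.4 of Li & Huang (2026). The argument applies to each run separately, so ties, anchors and temperatures may depend on the history in any way.

## 5 ARBITRARY STARTS AND APPROXIMATE ORACLES

Theorem 4.3 does not depend on this section, which reuses its count. An *$\eta$-approximate oracle* returns pure strategies whose payoffs are within $\eta\ge0$ of the best-response values. It may return strategies already in the populations.

**Corollary 5.1** (Robust escape)**.** *Run DO on $G_k$ from any nonempty populations, with target $h$ and an $\eta$-approximate oracle. Suppose that in every round $t\le3k+1$ of the run, each population member has mass greater than $k\eta/2$ and both restricted gaps are below $h-\eta$. Then the run stops within $3k+1$ rounds.*

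**Corollary 5.2** ($\varepsilon$-mixed Nash)**.** *Start from $\{1^k\}$ and $\{0^k\}$, and let $0<\varepsilon\le1/(4k)$. Let the meta-solver give weight $1-\varepsilon$ to any Nash equilibrium of the restricted game and weight $\varepsilon$ to the uniform distribution on each population. With any $\eta$-approximate oracle satisfying $\eta<\varepsilon/(2k^2)$, the run reaches $\max_i\mathrm{gap}_i<2/k$ within $3k+1$ rounds.* (Proofs in Appendix B.)

Anonymous (2026, Corollary A.9) obtains the second statement with $4k$ rounds under additional restrictions on the oracle. Li & Huang (2026, Corollary 3.7) remove those restrictions, also with $4k$ rounds.

## A PROOFS FOR SECTION 4

**Proof of Lemma 4.2 (repetition).** Let $D_t$ be the set of attack states in which some member of $\Pi_1^t$ plays 0 (the *dirty* states). These sets form an increasing chain in $\{2,\dots,k\}$, so they change at most $k-1$ times and take at most $k$ values.

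From the first $3k+1$ rounds, discard every round $t$ with $D_{t+1}\ne D_t$. Discard also the round, if there is one, in which $01^{k-1}$ first enters player 1's population. At least $2k+1$ rounds remain, and the label $(D_t,y_1^t)$ takes at most $2k$ values. Hence two remaining rounds $r<s$ satisfy

$$y_1^r=y_1^s,\qquad D_r=D_s=D_{s+1}=:D.$$

*Player 2.* Being interior, $\mu^r$ and $\mu^s$ play 0 with positive probability in each state of $D$. By (4), both $y^r$ and $y^s$ play 1 throughout $D$. They also agree in state 1. In every other state $\mu^s$ never plays 0, so by (4) player 2's bit there does not affect the payoff. Thus $u(\mu^s,y^r)=u(\mu^s,y^s)$, and $y^r\in\Pi_2^s$ is a best response to $\mu^s$.

*Player 1.* Being interior, $\nu^s$ gives positive mass to $y^r$. By (4), $x^s$ plays 1 throughout $D$. It plays 1 in the other attack states too, because $D_{s+1}=D$. So $x^s$ is $1^k$ or $01^{k-1}$. The first has been present from the start, and the second does not enter in round $s$. Thus the best response $x^s$ already lies in $\Pi_1^s$. □

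**Proof of Theorem 4.3 (escape).** (i) If the run lasts at least $3k+1$ rounds, take the round $s\le 3k+1$ of Lemma 4.2. Its gaps equal its restricted gaps, which are below $h$, so the run stops there.

(ii) We check the hypotheses of (i) for $h=2/k$. Fix a round and drop the index $t$. By (2), $\mu$ maximizes

$$F(\mu'):=u(\mu',\nu)-\tau\,\mathrm{KL}(\mu'\|\rho_1)=\tau\log Z-\tau\,\mathrm{KL}(\mu'\|\gamma),$$

where $\gamma(x):=\rho_1(x)e^{u(x,\nu)/\tau}/Z$ and $Z$ normalizes $\gamma$ on $\Pi_1$. (This is the Gibbs variational identity, obtained by expanding $\log\gamma$.) Hence $\mu=\gamma$, which has full support. For each $x\in\Pi_1$, comparing with the point mass $\delta_x$ and using (5) gives

$$u(\mu,\nu)\ \ge\ F(\mu)\ \ge\ F(\delta_x)\ =\ u(x,\nu)-\tau\log\frac1{\rho_1(x)}\ \ge\ u(x,\nu)-\frac1k .$$

The same reasoning applies to player 2 with payoff $-u$. So the meta-solver is interior, with restricted gaps at most $1/k<2/k$. □

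**Remark A.1** (What the repetition replaces). The proof of Anonymous (2026) first describes both best-response sets completely and sorts the attack states into dirty, attacked and virgin ones. It then counts four kinds of non-final rounds:

- at most one appends $01^{k-1}$;
- at most $k-1$ place a zero on a virgin state;
- at most $k-1$ reuse a dirty state that is not yet attacked;
- at most $2k$ certify a new label for player 2.

The third kind needs a timing argument and a charge to the preceding round. It cannot occur at a repeated label, because $y^r$ already attacks every dirty state. Our proof therefore tracks only the dirty set, needs no charging, and never computes a matching-pennies best response. The missing kind also accounts for the improvement, since $4k-(k-1)=3k+1$.

## B PROOFS FOR SECTION 5

**Proof of Corollary 5.1 (robust escape).** Suppose the run lasts at least $3k+1$ rounds. We make two changes to the proof of Lemma 4.2.

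First, discard the rounds in which $D_t$ grows or in which either of $1^k$ and $01^{k-1}$ enters player 1's population. Their number is at most

$$(k-1-|D_1|)+\big|\{1^k,01^{k-1}\}\setminus\Pi_1^1\big|\ \le\ k,$$

because any member of $\Pi_1^1$ either is one of these two strings or contributes a state to $D_1$. The pigeonhole step gives $r<s$ as before.

Second, each positive probability in (4) now exceeds $k\eta/2$, so the corresponding change of bit gains more than $\eta$. Every bit that (4) forced to be 1 in an exact response is therefore 1 in an $\eta$-approximate response.

As before, we obtain $u(\mu^s,y^r)=u(\mu^s,y^s)$ and $x^s\in\{1^k,01^{k-1}\}$. Since round $s$ was not discarded, $x^s\in\Pi_1^s$. Both populations thus contain $\eta$-approximate best responses in round $s$. Each gap exceeds its restricted gap by at most $\eta$, and so is below $h$. □

**Proof of Corollary 5.2 ($\varepsilon$-mixed Nash).** For $t\le3k+1$ we have $|\Pi_i^t|\le t\le4k$, so each member has mass at least $\varepsilon/(4k)>k\eta/2$. Let $(\mu^\star,\nu^\star)$ be the restricted equilibrium chosen in round $t$. Since $|u|\le1$, all $x\in\Pi_1^t$ and $y\in\Pi_2^t$ satisfy

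$$u(x,\nu^t)-u(\mu^t,y)\le(1-\varepsilon)\big(u(x,\nu^\star)-u(\mu^\star,y)\big)+2\varepsilon\le2\varepsilon .$$

The two restricted gaps are nonnegative and therefore each at most $2\varepsilon\le 1/(2k)<2/k-\eta$. Corollary 5.1 applies with $h=2/k$. □
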